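\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\title{Decentralized Coded Caching with Distinct\\ Cache Capacities via a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server with $N$ files of $F$ bits serves $K$ users over an error-free shared link. The users have caches of $M_1\le\dots\le M_K\le N$ files, which they fill independently with randomly chosen bits, taking the same fraction of every file. We give a short proof of the delivery rate obtained by Mohammadi Amiri, Yang and G\"und\"uz for $N<K$. The usual multicast messages are written as the coefficients of one polynomial, and the server transmits this polynomial after a change of variables that is its own inverse. As $F\to\infty$, this serves all demands at rate $\sum_{i=1}^{\min\{N,K\}}\prod_{j=1}^{i}(1-M_j/N)$, which is at most each of the two terms in their bound. No delivery scheme has a smaller worst-case rate under this placement.
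\end{abstract}

\section{Introduction}\label{Intro}
Coded caching lets one transmission serve several users, each of whom cancels the unwanted parts with data stored earlier \cite{MAN}. The caches are filled in a \textit{placement phase}, before the demands are known, and the demands are met in a \textit{delivery phase}. In the \textit{decentralized} scheme of Maddah-Ali and Niesen \cite{MANdec}, each user stores random bits of every file, and the server sends one XOR for each nonempty set of users. Wang, Li, Tian and Liu \cite{Wang} adapted this scheme to distinct cache capacities by padding the terms of each XOR with zeros.

With more users than files, some demands coincide, and these XORs contain redundancy. Mohammadi Amiri, Yang and G\"und\"uz \cite[Theorem~1]{AYG} used this to lower the rate of \cite{Wang}. Their result is restated below as Theorem~\ref{ThmAYG}. The only earlier proof known to us is in their longer paper \cite{AYGlong}. It treats separately the bits held by no user, by one user and by several users, and it serves the second class with three families of messages. It then determines the worst demands for this scheme. A second scheme, based on random linear combinations, gives the other term of the bound.

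For equal capacities, Yu, Maddah-Ali and Avestimehr \cite{YMA} removed all the redundancy. They choose one \textit{leader} for each requested file, send the XORs that involve a leader, and recover the others through a combinatorial identity. Their rule has been combined with zero-padding for unequal files \cite{Deng}, and their identity has been extended to linear function retrieval \cite{Wan,Ma}. For distinct capacities, however, their rule with zero-padding can exceed the rate of \cite{AYG}; see Section~\ref{s:Comparison}.

In this paper, we prove the theorem of \cite{AYG} with a single scheme that treats all subfiles and all demands alike. The XORs are the coefficients of a polynomial with one variable per user. The server replaces each leader's variable by the sum of the variables of all users with the same demand. Users undo this by repeating it. The substitution makes the polynomial look as if only the leaders had made requests, and it respects the subfile lengths if each leader has the smallest cache in its group. The rate can then be read off, and it is optimal for the given placement.

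We take the placement and the XORs from \cite{MANdec}, and zero-padding and the comparison of subfile lengths from \cite{Wang}. Leaders come from \cite{YMA}, and the smallest cache of each group is already singled out in \cite{AYG}. Our ring is the exterior algebra in characteristic two, and our length estimate is an instance of the classical invariance of strongly stable monomial spaces under triangular substitutions \cite{HH}. Related algebra has been used for distributed storage \cite{Duursma} and, through Reed--Muller codes, for hotplug caching \cite{Tun}. Our contribution is the use of the substitution as a delivery scheme. The proofs rely on none of the cited results.

Section~\ref{SystemModel} fixes the model, and Section~\ref{s:Results} contains the scheme and the whole proof. Section~\ref{s:Comparison} compares it with earlier schemes and shows its optimality for the placement. Section~\ref{Conc} concludes.

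\textit{Notations:} We write $[i:j]$ for $\{i,\dots,j\}$ and $S\setminus k$ for $S\setminus\{k\}$. A bit string $(a_0,a_1,\dots)$ is identified with $\sum_t a_tz^t\in\mathbb F_2[z]$. Thus $+$ on strings is the zero-padded XOR. A string \textit{fits in $b$ bits} if $a_t=0$ for all $t\ge b$. A sum of strings that fit in $b$ bits also fits in $b$ bits.

\section{System Model}\label{SystemModel}
The library consists of independent files $W_1,\dots,W_N$, each uniform on $\{0,1\}^F$. User $k\in[1:K]$ can store $M_kF$ bits, and does so without knowing the other users or the demands. For the delivery phase, the users are numbered so that $0\le M_1\le\dots\le M_K\le N$. We put $\mu=(M_1,\dots,M_K)$ and
\[
p_k=\frac{M_k}{N},\qquad q_k=1-p_k,\qquad Q_i=\prod_{j=1}^{i}q_j .
\]
User $k$ requests $W_{d_k}$, and the server broadcasts one message over an error-free link. As usual, the demands $d=(d_1,\dots,d_K)$ and the positions of the cached bits are known to all parties at this stage.

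A rate $R$ is \textit{achievable for $d$} if, for every $\delta>0$ and all large $F$, a message of at most $(R+\delta)F$ bits lets all users recover their files with probability at least $1-\delta$. It is \textit{achievable} if this holds for all $d$ with the same placement. The parameters $N$, $K$ and $\mu$ stay fixed as $F$ grows.

\section{Decentralized Coded Caching}\label{s:Results}
A small case shows what the substitution does.

\begin{exmp}\label{Ex}
Let $N=2$ and $K=3$. Users 1 and 2 request file $A$, and user 3 requests file $B$. Let $A_V$ and $B_V$ be the parts cached by exactly the users in $V$. A larger cache holds more bits, so for large $F$ the parts indexed by $1$, $2$ and $3$ have nondecreasing lengths, up to $o(F)$. The XORs of \cite{MANdec,Wang} are
\begin{gather*}
Y_1=Y_2=A_\emptyset,\qquad Y_3=B_\emptyset,\qquad Y_{12}=A_2+A_1,\\
Y_{13}=A_3+B_1,\qquad Y_{23}=A_3+B_2,\\
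Y_{123}=A_{23}+A_{13}+B_{12}.
\end{gather*}
In the polynomial $Y_1x_1+\dots+Y_{123}x_1x_2x_3$, replace $x_1$ by $x_1+x_2$ and set $x_2^2=0$. Only two coefficients change. That of $x_2$ becomes $Y_1+Y_2=0$, and need not be sent. That of $x_2x_3$ becomes $Y_{13}+Y_{23}=B_1+B_2$, from which the long part $A_3$ has disappeared. Repeating the substitution restores all seven XORs. \qed
\end{exmp}

\subsection{Placement Phase}
Independently for every $k$ and $n$, user $k$ stores $\lfloor p_kF\rfloor$ bits of $W_n$, chosen uniformly at random. This takes at most $M_kF$ bits of its cache. For $V\subseteq[1:K]$, let $W_{n,V}$ be the string of those bits of $W_n$ that are cached by exactly the users in $V$, and let
\[
w(V)=\prod_{k\in V}p_k\prod_{k\notin V}q_k .
\]
As $F\to\infty$, one given bit belongs to $W_{n,V}$ with probability tending to $w(V)$, and two given bits do so with probability tending to $w(V)^2$. By Chebyshev's inequality, $|W_{n,V}|/F\to w(V)$ in probability. Fix $\varepsilon>0$ and set $b_V=\lfloor (w(V)+\varepsilon)F\rfloor$. With probability tending to one,
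\begin{equation}\label{Fit}
W_{n,V}\text{ fits in $b_V$ bits for all $n$ and $V$.}
\end{equation}
We count the failure of \eqref{Fit} as an error, and assume \eqref{Fit} for the rest of this section.

We need two properties of these weights. First, since $p_k+q_k=1$, every set $L$ of users satisfies
\begin{equation}\label{Avoid}
\sum_{V:\,V\cap L=\emptyset}w(V)=\prod_{k\in L}q_k .
\end{equation}
Second, if $\sigma:U\to[1:K]$ is injective and $\sigma(j)\ge j$ for all $j\in U$, then
\begin{equation}\label{Shift}
w(U)\le w(\sigma(U)),\quad\text{and hence}\quad b_U\le b_{\sigma(U)} .
\end{equation}
Indeed, $w(U)=Q_K\prod_{j\in U}(p_j/q_j)$, and $p_j/q_j$ is nondecreasing in $j$. The inequality for $w$ extends to $M_K=N$ by continuity.

\subsection{Delivery Phase}
We work in the commutative ring
\[
\mathbb F_2[z][x_1,\dots,x_K]/(x_1^2,\dots,x_K^2).
\]
Each element is uniquely a sum $f=\sum_V f_V\,x^V$, where $x^V=\prod_{k\in V}x_k$ and the coefficients $f_V$ are bit strings. Define
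\[
f_n=\sum_V W_{n,V}\,x^V,\qquad Y=\sum_{k=1}^K x_k f_{d_k}.
\]
The coefficients of $Y$ are the familiar XORs
\begin{equation}\label{XOR}
Y_S=\sum_{k\in S}W_{d_k,S\setminus k}.
\end{equation}
Any user $k$ who knows $Y$ can decode. For each $V\not\ni k$, it has cached every term of $Y_{V\cup\{k\}}$ other than $W_{d_k,V}$, and so it obtains this missing subfile.

For each requested file, call the lowest-numbered user requesting it a \textit{leader}. Let $\ell_1<\dots<\ell_m$ be the leaders, and put
\[
y_i=\sum_{k:\,d_k=d_{\ell_i}}x_k,\qquad\text{so that}\quad Y=\sum_{i=1}^m y_i\,f_{d_{\ell_i}} .
\]
Let $\varphi$ be the substitution $x_{\ell_i}\mapsto y_i$, $i\in[1:m]$, that fixes $z$ and the variables of the non-leaders. It is a well-defined ring homomorphism, because $y_i^2=0$ in characteristic two. The sum $y_i+x_{\ell_i}$ contains only variables of non-leaders, so
\[
\varphi(y_i)=\varphi(x_{\ell_i})+(y_i+x_{\ell_i})=x_{\ell_i}.
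\]
Hence $\varphi\circ\varphi$ is the identity. The server broadcasts the coefficients of
\begin{equation}\label{Message}
X=\varphi(Y)=\sum_{i=1}^m x_{\ell_i}\,\varphi(f_{d_{\ell_i}}).
\end{equation}
Every user computes $Y=\varphi(X)$ and decodes as above.

\subsection{Delivery Rate Analysis}
It remains to count the bits in $X$.

\begin{theorem}\label{ThmMain}
For any $N$, $K$ and $0\le M_1\le\dots\le M_K\le N$, the above scheme achieves, for demands $d$ with leaders $\ell_1<\dots<\ell_m$, the rate
\[
R(\mu,d)=\sum_{i=1}^{m}\prod_{j=1}^{i}q_{\ell_j}.
\]
In particular, $R_s(\mu)=\sum_{i=1}^{\min\{N,K\}}Q_i$ is achievable.
\end{theorem}

\begin{proof}
The map $\varphi$ sends each $x_j$ to a sum of variables with indices at least $j$. So $\varphi(x^U)$ is a sum of monomials $x^{\sigma(U)}$ with $\sigma$ as in \eqref{Shift}; products with a repeated variable vanish. The coefficient $\varphi(f_n)_V$ is therefore a sum of subfiles $W_{n,U}$ with $b_U\le b_V$, and it fits in $b_V$ bits.

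By \eqref{Message},
\[
X_S=\sum_{i:\,\ell_i\in S}\varphi(f_{d_{\ell_i}})_{S\setminus\ell_i}.
\]
This is zero if $S$ contains no leader. Otherwise, let $\ell$ be the first leader in $S$. For any other leader $\ell'\in S$, replacing $\ell$ by $\ell'$ turns $S\setminus\ell'$ into $S\setminus\ell$, so $b_{S\setminus\ell'}\le b_{S\setminus\ell}$ by \eqref{Shift}. Thus $X_S$ fits in $b_{S\setminus\ell}$ bits, and the server sends exactly this many.

The sets whose first leader is $\ell_i$ are the sets $V\cup\{\ell_i\}$ with $V$ disjoint from $\{\ell_1,\dots,\ell_i\}$. By \eqref{Avoid}, the weights $w(V)$ of these $V$ add up to $q_{\ell_1}\cdots q_{\ell_i}$. The message therefore has at most $(R(\mu,d)+2^K\varepsilon)F$ bits, and $\varepsilon$ is arbitrary. Finally, $m\le\min\{N,K\}$ and $\ell_j\ge j$, so $q_{\ell_j}\le q_j$ and $R(\mu,d)\le R_s(\mu)$.
\end{proof}

The theorem of Mohammadi Amiri, Yang and G\"und\"uz follows at once.

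\begin{theorem}[{\cite[Theorem~1]{AYG}}]\label{ThmAYG}
For $N<K$ and $0\le M_1\le\dots\le M_K\le N$, decentralized caching achieves the rate
\[
R_c(\mu)=\min\Bigl\{\sum_{i=1}^K Q_i-\Delta R_1-\Delta R_2,\ \sum_{i=1}^N q_i\Bigr\},
\]
where
\begin{align*}
\Delta R_1&=(K-N)\,Q_K,\\
\Delta R_2&=Q_K\sum_{k=1}^{K-N}\frac{(k-1)M_{k+N}}{N-M_{k+N}}.
\end{align*}
(If $M_j=N$, the denominator $N-M_j$ is first cancelled against the factor $q_j$ of $Q_K$.)
\end{theorem}

\begin{proof}
We check that $R_s(\mu)=\sum_{i=1}^N Q_i$ is at most both terms. For the second, use $Q_i\le q_i$. For the first, take $L=[1:i]$ in \eqref{Avoid} and keep only the sets with at most one element:
\begin{equation}\label{Drop}
Q_i\ge w(\emptyset)+\sum_{j=i+1}^K w(\{j\}).
\end{equation}
Since $w(\emptyset)=Q_K$ and $w(\{j\})=Q_KM_j/(N-M_j)$, summing over $i\in[N+1:K]$ gives
\begin{align*}
\sum_{i=N+1}^K Q_i&\ge (K-N)Q_K+\sum_{j=N+1}^K(j-N-1)\,w(\{j\})\\
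&=\Delta R_1+\Delta R_2. \qedhere
\end{align*}
\end{proof}

\section{Comparison with Earlier Schemes and Numerical Results}\label{s:Comparison}
The scheme of \cite{Wang} sends $Y$ itself, at rate $R_b(\mu)=\sum_{i=1}^KQ_i$. For $N<K$, the substitution removes the last $K-N$ terms of this sum. By \eqref{Drop}, the savings $\Delta R_1$ and $\Delta R_2$ of \cite{AYG} are the parts of those terms that come from sets of size zero and one.

Suppose that $0<M_1\le M_K<N$. If $K\ge N+3$, then \eqref{Drop} is strict for $i=N+1$, and if $N\ge2$, then $Q_2<q_2$. When both conditions hold, $R_s(\mu)<R_c(\mu)$. For $K=N+1$ and $K=N+2$, the two rates are equal. Table~\ref{Tab} evaluates the three formulas in one setting.

\begin{table}[t]
\caption{Worst-case delivery rates for $N=3$ and $M_k=0.3k$}
\label{Tab}
\centering
\begin{tabular}{l|ccccc}
$K$ & 4 & 5 & 6 & 7 & 8\\ \hline
$R_b(\mu)$ \cite{Wang} & 2.426 & 2.578 & 2.638 & 2.656 & 2.660\\
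$R_c(\mu)$ \cite{AYG} & 2.124 & 2.124 & 2.215 & 2.384 & 2.400\\
$R_s(\mu)$ & 2.124 & 2.124 & 2.124 & 2.124 & 2.124
\end{tabular}
\end{table}

For equal capacities, $R_s(\mu)$ is the decentralized peak rate of \cite{YMA}. For distinct capacities, it is not enough to send the zero-padded $Y_S$ for the sets $S$ that contain a leader. Take $N=2$, $d=(1,\dots,1,2)$, $M_1=\dots=M_{K-1}=0$ and $M_K>0$. User $K$ must be a leader, so all $K-1$ messages $Y_{\{k,K\}}$ are sent, although each equals $W_{1,\{K\}}$. The rate is $2q_K+(K-1)p_K$, which for $K\ge4$ exceeds $2\ge R_c(\mu)$. As in Example~\ref{Ex}, the substitution also removes such repetitions among the messages that do involve a leader.

The rate of Theorem~\ref{ThmMain} cannot be lowered without changing the placement. This is not needed for Theorem~\ref{ThmAYG}. It follows from the standard acyclic bound of index coding \cite{BBJK}, applied as in \cite{WTP,YMA}.

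\begin{proposition}\label{Prop}
Under the placement of Section~\ref{s:Results}, no rate below $R(\mu,d)$ is achievable for $d$. Hence $R_s(\mu)$ is the smallest achievable rate under this placement.
\end{proposition}

\begin{proof}
Condition on the cached positions. Let $B$ consist, for each $i\in[1:m]$, of the bits of $W_{d_{\ell_i}}$ cached by none of $\ell_1,\dots,\ell_i$. Give an observer the message and all library bits outside $B$. The cache of $\ell_i$ meets $B$ only in the files requested by $\ell_1,\dots,\ell_{i-1}$. The observer can therefore run the decoders of $\ell_1,\dots,\ell_m$ in turn, and it learns $B$ whenever they all succeed. The bits in $B$ are uniform and independent of the other bits, so with a $t$-bit message this has probability at most $2^{t-|B|}$.

By \eqref{Avoid}, $|B|/F\to R(\mu,d)$ in probability. At any smaller rate, the probability of success thus tends to zero. Finally, $R(\mu,d)=R_s(\mu)$ when the first $\min\{N,K\}$ users request different files.
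\end{proof}

\section{Conclusions}\label{Conc}
Both terms of the bound of \cite{AYG} follow from one change of variables in the polynomial of multicast messages. Decoding works because the substitution is its own inverse, and the rate follows because it only moves data toward sets of users with larger caches. For large files and independent, uniformly random placement, the resulting delivery is optimal for every demand vector. We have not addressed whether other decentralized placements, in particular coded ones, do better for distinct capacities.

\end{document}
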